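# Barycentric Projections and Optimal Maps: A Classification of Costs and Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The barycentric projection turns a transport plan into a map by averaging the targets of each source point. For the squared Euclidean cost, this map is itself optimal. We determine the smooth costs and the regularizers for which some way of averaging has this property, in every dimension at least two. If the average sees only the conditional law of the plan, the cost must be bilinear or logarithmic in suitable coordinates, and in the logarithmic case entropy is the only regularizer that works. If the average may also see the source point, a non-entropic regularizer works exactly when the cost has nonnegative cross-curvature. Entropy works for a larger class, which includes all costs satisfying the strong Ma–Trudinger–Wang condition on compact sets. We give the corresponding projection explicitly, with a sharp threshold in the regularization parameter. Finally, we treat radial costs on arbitrary geodesic spaces, where the property characterizes convex subsets of Hilbert, spherical and hyperbolic spaces, each with a single cost.

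## 1 Introduction

**From plans to maps.** Optimal transport (OT) solvers return plans, while domain adaptation and generative modeling call for maps. Seguy et al. (2018) bridge the two in two steps. They compute a plan regularized by entropy or by a squared $L^2$ norm, and then fit its barycentric projection by weighted regression. For the squared Euclidean cost, the projection of an optimal plan is an optimal map onto its own image (Ambrosio et al., 2005, Theorem 12.4.4). The same is true of regularized plans, whose projections are gradients of smoothed maxima (Blondel et al., 2018; Pooladian & Niles-Weed, 2021). Averaging thus perturbs the target measure but preserves optimality exactly. The statistics of this construction are now well studied (Deb et al., 2021; Kim et al., 2026).

**Other costs.** Seguy et al. state their method for differentiable costs, decomposable regularizers and convex regression losses, and they present optimality as the property that distinguishes their generator. Their guarantee in this generality is asymptotic, and concerns the limit in which the plan is already a map. Barycentric projections are used with non-quadratic costs elsewhere too (Tanguy et al., 2025). This leaves a basic question. For which costs and regularizers does the method return an optimal map, if the way of averaging may be chosen freely?

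**Curvature of a cost.** The regularity of Monge maps is governed by a tensor $\mathfrak S$ introduced by Ma, Trudinger & Wang (2005). Loeper (2009) linked its sign on orthogonal directions, the MTW condition, to the convexity of $c$-subdifferentials. Kim & McCann (2010) identified it as the cross-curvature of a pseudo-metric $g$. Figalli, Kim & McCann (2011) proved that $c$-convex functions form a convex set exactly when $\mathfrak S\ge0$. Logarithmic costs are known to have constant cross-curvature (Wong & Yang, 2022). These works are the closest to ours, but they do not consider projections of regularized plans.

**Contributions.** Our main result (Theorem 2) is the following table. Each cell gives the condition under which there is an averaging rule that turns every plan of the given type into an optimal map.

| Plans | Rule sees only the conditional law | Rule may also see the source point |
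|---|---|---|
| unregularized | $\mathfrak S=-2\alpha g^2$ for a constant $\alpha$ | MTW condition |
| entropy | $\mathfrak S=-2\alpha g^2$ for a constant $\alpha$ | $\mathfrak S\ge-2\alpha g^2$ for some $\alpha$ (smooth rules, on compact sets) |
| any other regularizer | $\mathfrak S=0$ | $\mathfrak S\ge0$ |

The upper right cell is essentially Loeper's theorem. To our knowledge the other five equivalences are new. The positive results all come from one explicit rule, which changes only the loss in the regression step (Theorem 1). We also show that using the cost itself as the loss, as in Theorem 2 of Seguy et al., works only for Bregman divergences (Corollary 2). Lastly, we prove a converse of the Euclidean theorem for geodesic spaces with no smooth structure (Theorem 3).

*Notations:* $\Delta$ is the probability simplex with coordinates $w_0,\dots,w_k$, and $\Delta^\circ$ is its relative interior. The conditional law of a plan $\pi$ given $x$ is $\pi_x$. We set $E_\alpha(u)=(e^{\alpha u}-1)/\alpha$, with $E_0(u)=u$, and
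$$f_{x,x'}(y)=c(x,y)-c(x',y).$$

## 2 Background on Optimal Transport

**Costs.** Except in Section 4.2, $\mathcal X$ and $\mathcal Y$ are open subsets of $\mathbb R^n$ with $n\ge2$, and $c\in C^\infty(\mathcal X\times\mathcal Y)$. We assume that the maps
$$p_x:\ y\mapsto-\nabla_xc(x,y)\qquad\text{and}\qquad x\mapsto-\nabla_yc(x,y)$$
are diffeomorphisms onto convex sets. This holds on small balls around any pair at which $\nabla_x\nabla_yc$ is invertible. Our results therefore apply locally to every nondegenerate smooth cost, including costs on manifolds.

**Optimal maps.** A map $T$ is *optimal* on a set if there is a function $F$, called a potential, such that
$$f_{x,x'}(T(x))\le F(x')-F(x)\qquad\text{for all }x,x'\text{ in that set.}\tag{1}$$
This is equivalent to $c$-cyclical monotonicity of the graph, so it is preserved by pointwise limits. For compactly supported measures, $(\mathrm{id},T)\#\mu$ is an optimal plan if and only if $T$ is optimal on a set of full $\mu$-measure (Villani, 2009, Chapter 5).

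If $T$ is continuous and optimal on an open set, then (1), applied to both $(x,x')$ and $(x',x)$, shows that $F$ is $C^1$ and
$$\nabla F(x)=p_x(T(x)).\tag{2}$$

**Regularized OT.** A *regularizer* is a continuous function $r$ on $[0,\infty)$ that is real-analytic on $(0,\infty)$, with $r''>0$ there. The regularized plan minimizes
$$\int c\,d\pi+\varepsilon\int r\Big(\frac{d\pi}{d\mu\, d\nu}\Big)\,d\mu\,d\nu$$
over couplings of $\mu$ and $\nu$. We call $r$ *entropic* if $u\,r''(u)$ is constant. Up to rescaling $\varepsilon$, this is the case $r(u)=u(\log u-1)$, for which
$$\pi_x(dy)\ \propto\ e^{(v(y)-c(x,y))/\varepsilon}\,\nu(dy)\tag{3}$$
with a dual variable $v$. The $L^2$ regularizer $r(u)=u^2$ is not entropic.

**Cross-curvature.** Let $A(x,p)=-\nabla_x^2c(x,y)$, evaluated at $y=p_x^{-1}(p)$. Given vectors $\xi$ at $x$ and $\zeta$ at $y$, put $\eta=Dp_x(y)\zeta$ and
$$\mathfrak S=\frac{d^2}{ds^2}\Big|_{s=0}\xi^\top A\big(x,p_x(y)+s\eta\big)\xi,\qquad g=\xi\cdot\eta .$$
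In coordinates, with a comma separating $x$-derivatives from $y$-derivatives,
$$\mathfrak S=\big(c_{ij,a}c^{a,b}c_{b,kl}-c_{ij,kl}\big)\xi^i\xi^j\zeta^k\zeta^l,\qquad g=-c_{i,k}\xi^i\zeta^k,$$
where $(c^{a,b})$ is the inverse of $(c_{b,a})$. Both quantities are therefore symmetric in the roles of $x$ and $y$. Relations such as $\mathfrak S\ge-2\alpha g^2$ are understood for all $x,y,\xi,\zeta$.

The *MTW condition* asks that $\mathfrak S\ge0$ whenever $g=0$. It implies that $f_{x,x'}\circ p_x^{-1}$ is quasi-convex (Loeper, 2009; Kim & McCann, 2010). The *strong* condition asks for strict inequality when $g=0$ and $\xi,\zeta\ne0$. By compactness, it gives $\mathfrak S\ge-2\alpha g^2$ on any compact set once $\alpha$ is large. Bounds of this kind appear in Loeper & Villani (2010).

## 3 Optimal Maps from Regularized Plans

To make impossibility results meaningful, we allow a very general notion of average.

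**Definition 1** (Averaging rule). A *rule* assigns a point $m(x,\rho)\in\mathcal Y$ to each $x\in\mathcal X$ and each finitely supported probability measure $\rho$ on $\mathcal Y$. We require that $m(x,\delta_y)=y$, and that $m(x,\sum_iw_i\delta_{y_i})$ be continuous in $(x,w)\in\mathcal X\times\Delta$ for fixed atoms. The *projection* of a plan is the map $x\mapsto m(x,\pi_x)$.

- The rule is *source-free* if it does not depend on $x$.
- It is *smooth* if $m(x,\frac12\delta_{y_0}+\frac12\delta_{y_1})$ is smooth in $(x,y_0,y_1)$.
- It is *admissible for $r$* if the projection of the regularized plan is optimal on a set of full $\mu$-measure, for every $\varepsilon>0$, every compactly supported $\mu$ and every finitely supported $\nu$. Admissibility for unregularized OT is defined in the same way, using optimal plans.

The barycenters $\arg\min_z\int d(z,y)\,d\rho(y)$ of Seguy et al. do not depend on $x$, so they fall under the source-free case.

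**The tilted projection.** For $\alpha\in\mathbb R$, define a smooth rule $m_\alpha$ by
$$p_x\big(m_\alpha(x,\rho)\big)=\frac{\int p_x(y)\,e^{-\alpha c(x,y)}\,d\rho(y)}{\int e^{-\alpha c(x,y)}\,d\rho(y)}.\tag{4}$$
For the squared Euclidean cost, $m_0$ is the usual mean.

**Theorem 1.** *Let $\varepsilon>0$ and $\alpha\in\mathbb R$. The $m_\alpha$-projection of every entropic plan with parameter $\varepsilon$ and compactly supported marginals is optimal if and only if*
$$\mathfrak S\ \ge\ -2\Big(\alpha+\frac1\varepsilon\Big)g^2 .$$
*In that case the projection of the kernel (3) is optimal on all of $\mathcal X$, for every compactly supported $\nu$ and every bounded measurable $v$.*

Optimality thus holds out of sample, and whether or not the dual solver has converged. The theorem rests on a convexity property that extends the result of Figalli, Kim & McCann to costs whose cross-curvature takes negative values. Call $F$ *$c$-convex* if it is the potential of some map that is optimal on $\mathcal X$.

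**Corollary 1.** *Let $\alpha>0$. The set $\{e^{\alpha F}:F\text{ is }c\text{-convex}\}$ is a convex cone if and only if $\mathfrak S\ge-2\alpha g^2$.*

In particular, this decides when soft minima of costs, used as transport potentials by Cohen et al. (2021), define optimal maps.

**Algorithm.** The projection (4) minimizes
$$\mathbb E_{(X,Y)\sim\pi}\Big[e^{-\alpha c(X,Y)}\,\big|\nabla_xc(X,T(X))-\nabla_xc(X,Y)\big|^2\Big]$$
over maps $T$. It can therefore be fitted by Algorithm 2 of Seguy et al. with only the loss changed.

The tilt preserves consistency. Suppose plans $\pi_j$, supported in a fixed compact set, converge weakly to $(\mathrm{id},T)\#\mu$, and let $T_j$ be their projections. For every continuous $\phi$,
$$\int|p_x(T_j(x))-p_x(y)|\,d\pi_j\le C\int|p_x(y)-\phi(x)|\,d\pi_j\ \longrightarrow\ C\int|p_x(T(x))-\phi(x)|\,d\mu .$$
The limit can be made arbitrarily small, so the plans induced by $T_j$ also converge to $(\mathrm{id},T)\#\mu$.

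## 4 Classification of Costs and Regularizers

### 4.1 Smooth costs

**Theorem 2.**

**(i)** *The following are equivalent:*

- *(a) some source-free rule is admissible for unregularized OT;*
- *(b) some source-free rule is admissible for entropy;*
- *(c) $\mathfrak S=-2\alpha g^2$ for a constant $\alpha$;*
- *(d) there are a constant $\alpha$, smooth functions $a_1,a_2$, a smooth map $\varphi:\mathcal X\to\mathbb R^n$, and a diffeomorphism $\psi$ of $\mathcal Y$ onto a convex set, such that*
$$c(x,y)=a_1(x)+a_2(y)-\frac1\alpha\log\big(1+\alpha\langle\varphi(x),\psi(y)\rangle\big).\tag{5}$$

*For $\alpha=0$, the last term of (5) means $-\langle\varphi(x),\psi(y)\rangle$. Moreover, (d) holds as soon as a source-free rule yields optimal maps for one regularizer at a single value of $\varepsilon$.*

**(ii)** *If $\mathfrak S\ge-2\alpha g^2$, then $m_\alpha$ is admissible for entropy. Conversely, if some smooth rule is admissible for entropy, then on each compact subset of $\mathcal X\times\mathcal Y$ this inequality holds for some $\alpha$.*

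**(iii)** *Let $r$ be non-entropic. Some rule is admissible for $r$ if and only if $\mathfrak S\ge0$. In that case $m_0$ is admissible, and every admissible rule agrees with $m_0$ on two-point measures. Some source-free rule is admissible for $r$ if and only if $\mathfrak S=0$.*

**(iv)** *Some rule is admissible for unregularized OT if and only if the MTW condition holds. If this condition fails, no rule is admissible for any regularizer.*

The choice of regularizer therefore affects which geometries can be handled. When the strong MTW condition holds but $\mathfrak S$ is somewhere negative, entropic plans on compact sets can be averaged into optimal maps, while no rule does this for all $L^2$-regularized plans.

We next consider the choice of loss $d=c$.

**Corollary 2.** *Let $\mathcal X=\mathcal Y$, and let $c$ be zero on the diagonal and positive elsewhere. Assume that, for finitely supported $\rho$, the function $z\mapsto\int c(z,y)\,d\rho(y)$ has a unique minimizer, which is nondegenerate and continuous in the weights. The resulting rule is admissible for some regularizer if and only if $c$ is a Bregman divergence,*
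$$c(x,y)=a(y)-a(x)-\nabla a(x)\cdot(y-x),$$
*in suitable coordinates with convex range. It is then admissible for every regularizer.*

### 4.2 Geodesic spaces

Source-free rules and optimal maps make sense on any metric space. Let $(M,d)$ be a geodesic space containing three points for which all triangle inequalities are strict, and suppose that all distances are less than $R\le\infty$. Let $c=h(d)$, where $h$ is even and real-analytic on $(-R,R)$, with $h(0)=0$, $h''(0)=1$, and $h'>0$ on $(0,R)$. Put
$$h_K(s)=-\frac1K\log\cos(\sqrt K s),\qquad h_0(s)=\frac{s^2}2,$$
so that $h_{-1}=\log\cosh$. A *model space* of curvature $K$ is a Hilbert space, a sphere or a hyperbolic space, of any dimension.

**Theorem 3.** *The following are equivalent:*

- *(a) some source-free rule is admissible for unregularized OT;*
- *(b) some source-free rule is admissible for some regularizer;*
- *(c) for some $K\in\mathbb R$, $h=h_K$ and $M$ is isometric to a convex subset of a model space of curvature $K$.*

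*In particular, for the squared distance, such a rule exists only on convex subsets of Hilbert spaces.*

The proof shows that an admissible rule forces the cost of a hypotenuse to equal the sum of the costs of the two legs. The functions $h_K$ express the Euclidean, spherical and hyperbolic theorems of Pythagoras, and there are no others.

## 5 Examples

**Spherical and hyperbolic data.** On the unit sphere with cost $-\log\langle x,y\rangle$ (Oliker, 2007), the rule $m_1$ is the normalized mean $\int y\,d\rho/|\int y\,d\rho|$. On hyperbolic space with cost $\log\cosh d$, the rule $m_{-1}$ is the normalized mean in the hyperboloid model. Both are admissible for entropy. Neither is admissible for $L^2$ regularization.

**Squared geodesic distance.** Round spheres have $\mathfrak S\ge0$ (Kim & McCann, 2012). On domains as in Section 2, the rule $m_0(x,\rho)=\exp_x\int\log_xy\,d\rho(y)$ is therefore admissible for every regularizer. No source-free rule is admissible, and this includes the Fréchet mean. Near a point with a negative sectional curvature the MTW condition fails (Loeper, 2009), so there is no admissible rule at all.

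**Powers of the Euclidean norm.** Let $c=|x-y|^\gamma/\gamma$ with $1<\gamma\ne2$, away from the diagonal, and put $\beta=(\gamma-2)/(\gamma-1)$. Then
$$A=-|p|^\beta\big(I+(\gamma-2)pp^\top/|p|^2\big).$$
Take $\xi=e_1$, $\eta=e_2$ and $p=\sqrt{1-u}\,e_1+\sqrt u\,e_2$. One finds $\mathfrak S=\beta(1-\beta)$ at $u=1$, and $\mathfrak S=-2\beta/(2-\beta)$ at $u=1/(2-\beta)$. One of these is negative. By rotation and scaling, no rule is admissible near any pair $x\neq y$.

**The pseudo-Huber cost.** For $c=\sqrt{1+|x-y|^2}$,
$$\xi^\top A\xi=-\sqrt{1-|p|^2}\,\big(|\xi|^2-(\xi\cdot p)^2\big).$$
Its second derivative in $p$ is positive along directions orthogonal to $\xi$, so the strong MTW condition holds. For $\xi$ and $\eta$ parallel to $p$, we have $\mathfrak S<0$ once $|x-y|>1$. Hence no rule is admissible for $L^2$ regularization. For data in a fixed compact set, the proof of Theorem 1 uses the curvature bound only on a compact set. So $m_\alpha$ with large $\alpha$ yields optimal maps from entropic plans at every $\varepsilon$.

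## 6 Conclusion

We have classified the costs and regularizers for which averaging a plan yields an optimal map. Averages that ignore the source point work only for bilinear and logarithmic costs. Averaging cost gradients extends this to nonnegative cross-curvature, and entropy alone can go further, by means of an exponential tilt.

These results concern exact optimality and give no statistical rates. The converse in Theorem 2(ii) assumes a smooth rule. For merely continuous rules we prove only that the MTW condition is necessary, and we do not know whether it is sufficient.

## Appendix

## A Proofs

### A.1 Preliminary lemmas

The first lemma follows the computation of Kim & McCann (2010, 2012), who treat $\alpha=0$. The additional observation is that $g$ is constant along the auxiliary segment and equals $f'$.

**Lemma 1.** *If $\mathfrak S\ge-2\alpha g^2$, then $E_\alpha\circ f_{x,x'}\circ p_x^{-1}$ is convex for all $x,x'$. If $\mathfrak S=-2\alpha g^2$, it is affine.*

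*Proof.* Let $y_\tau$ be a curve with $p_x(y_\tau)$ affine in $\tau$, and set $f(\tau)=f_{x,x'}(y_\tau)$. Fix $\tau$. Let $x_s$, $0\le s\le1$, join $x$ to $x'$ with $\nabla_yc(x_s,y_\tau)$ affine in $s$. Holding this curve fixed, put
$$H(s)=\partial_\tau^2\big[c(x,y_\tau)-c(x_s,y_\tau)\big].$$
Then $H(0)=0$, and $H'(0)=0$ because $\partial_\tau^2p_x(y_\tau)=0$. The term of $H$ containing $\ddot y_\tau$ is affine in $s$. By the symmetry of $\mathfrak S$, it follows that $H''(s)=\mathfrak S(\dot x_s,\dot y_\tau)$. Also
$$g(\dot x_s,\dot y_\tau)=-\partial_s\nabla_yc(x_s,y_\tau)\cdot\dot y_\tau=f'(\tau)\qquad\text{for all }s.$$
Hence
$$f''(\tau)=H(1)=\int_0^1(1-s)H''(s)\,ds\ge-\alpha f'(\tau)^2,$$
with equality in the second case. Finally, $(E_\alpha\circ f)''=e^{\alpha f}(f''+\alpha f'^2)$. ∎

**Test plans.** Fix $y_0,\dots,y_k$, with $k\in\{1,2\}$, and a point $\bar x$ at which the vectors $p_{\bar x}(y_i)$ are affinely independent. Put
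$$t_i(x)=c(x,y_0)-c(x,y_i),\qquad\text{so that}\qquad\nabla t_i=p_x(y_i)-p_x(y_0).$$
We can complete $t=(t_1,\dots,t_k)$ to coordinates $(t,z)$ on a relatively compact box $B=B_t\times B_z$ around $\bar x$. We abbreviate $m(x,\sum w_i\delta_{y_i})$ to $m(x,w)$.

For $b\in\Delta^\circ$ and $s\in\mathbb R^k$, let
$$w_b(s)=\arg\max_{w\in\Delta}\Big\{\sum_{i=1}^kw_is_i-\sum_{i=0}^kb_i\,r(w_i/b_i)\Big\}.$$
By strict concavity, $w_b$ is continuous. For $w\in\Delta^\circ$ we have $w_b(\sigma_b(w))=w$, where
$$\sigma_b(w)_i=r'(w_i/b_i)-r'(w_0/b_0).$$
The map $\sigma_b$ has positive definite Jacobian in $(w_1,\dots,w_k)$ and vanishes at $b$. So $w_b$ is a diffeomorphism near $0$, with $w_b(0)=b$.

**Lemma 2.** *For every $\varepsilon>0$, $b\in\Delta^\circ$ and $t^*\in B_t$, there is a measure $\mu$ with positive density on $B$ such that the regularized plan between $\mu$ and $\sum b_i\delta_{y_i}$ has conditional weights $w(x)=w_b((t(x)-t^*)/\varepsilon)$.*

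*Proof.* As $\mu$ ranges over probability measures with positive density on $B$, the vectors $\int w\,d\mu$ form a convex set. Its closure contains $w(B)$, which is a neighborhood of $b$. So the set contains $b$, and we choose $\mu$ accordingly.

Put $t_0^*=0$. For each $x$, the vector $w(x)$ uniquely minimizes
$$\sum_iw_i\big(c(x,y_i)+t_i^*\big)+\varepsilon\sum_ib_i\,r(w_i/b_i).$$
The integral of the term involving $t^*$ is the same for all couplings. Hence this plan is the minimizer. ∎

Consequently, if a rule yields optimal maps at parameter $\varepsilon$, then each of the continuous maps
$$x\mapsto m\big(x,\,w_b((t(x)-t^*)/\varepsilon)\big)\tag{6}$$
is optimal on all of $B$.

**Lemma 3.** *Fix $\bar x$, $y_0$ and $\eta\ne0$, and define $y_1$ by $p_{\bar x}(y_1)=p_{\bar x}(y_0)+\delta\eta$. Suppose that for every small $\delta>0$ there is a map $T$, optimal near $\bar x$, with*
$$p_x(T(x))=p_x(y_0)+\theta(t(x))\,\nabla t(x),\qquad\theta\in C^1.$$
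*Suppose also that, at $t(\bar x)$, we have $\theta\to\frac12$ and $\limsup\theta'\le\alpha/4$ as $\delta\to0$. Then $\mathfrak S\ge-2\alpha g^2$ at $(\bar x,y_0)$, for this $\eta$ and all $\xi$.*

*Proof.* By (1), the function $x\mapsto F(x)+c(x,T(\bar x))$ has a local minimum at $\bar x$. Put $p=p_{\bar x}(y_0)$. By (2), its Hessian there is
$$(1-\theta)A(\bar x,p)+\theta A(\bar x,p+\delta\eta)-A(\bar x,p+\theta\delta\eta)+\theta'\delta^2\eta\eta^\top\succeq0 .$$
Evaluate this on $\xi$, divide by $\delta^2$ and let $\delta\to0$. The result is $\frac18\mathfrak S+\frac\alpha4g^2\ge0$. ∎

### A.2 The tilted projection

**Proof of Theorem 1.** Put $q=\alpha+1/\varepsilon$, and assume $\mathfrak S\ge-2qg^2$. Let $\lambda\propto e^{v/\varepsilon}\nu$ and $\rho_x\propto e^{-qc(x,\cdot)}\lambda$ be probability measures. The projection $T$ satisfies $p_x(T(x))=\int p_x\,d\rho_x$. Lemma 1 and Jensen's inequality give
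$$f_{x,x'}(T(x))\le\frac1q\log\int e^{qf_{x,x'}}\,d\rho_x=F(x')-F(x),\tag{7}$$
where $F(x)=\frac1q\log\int e^{-qc(x,y)}\,d\lambda(y)$. For $q=0$ the same holds with $F(x)=-\int c(x,y)\,d\lambda(y)$. This is (1).

Conversely, use (6) with two atoms as in Lemma 3, $b=(\frac12,\frac12)$ and $t^*=t(\bar x)$. The projection has the form required in Lemma 3, with
$$\log\frac{\theta}{1-\theta}=\frac{t-t^*}{\varepsilon}+\alpha t .$$
Thus $\theta'=q\,\theta(1-\theta)$, and $\theta(t^*)\to\frac12$ because $t^*\to0$. Lemma 3 gives $\mathfrak S\ge-2qg^2$. ∎

**Proof of Corollary 1.** The set is closed under positive scaling. Assume the curvature bound, and let $e^{\alpha F}=e^{\alpha F_0}+e^{\alpha F_1}$, where $F_i$ is a potential of $T_i$. Put $\theta_i=e^{\alpha(F_i(x)-F(x))}$ and define $T$ by $p_x(T(x))=\sum\theta_ip_x(T_i(x))$. By Lemma 1,
$$e^{\alpha f_{x,x'}(T(x))}\le\sum_i\theta_i\,e^{\alpha(F_i(x')-F_i(x))}=e^{\alpha(F(x')-F(x))},$$
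so $F$ is $c$-convex.

Conversely, take $F_i=-c(\cdot,y_i)$. Then $F$ is smooth, so any map with potential $F$ satisfies (2). Lemma 3 applies with $\log\frac\theta{1-\theta}=\alpha t$. ∎

### A.3 The smooth classification

The next lemma uses no smooth structure.

**Lemma 4.** *Let a rule be admissible for unregularized OT or for some regularizer. Fix $y_0\ne y_1$, and let $t=c(\cdot,y_0)-c(\cdot,y_1)$. If $t(x')>t(x)$, then*
$$f_{x,x'}(m(x,w))\le f_{x,x'}(y_1)\qquad\text{for all }w\in\Delta.$$

*Proof.* By continuity we may assume $w\in\Delta^\circ$. Consider the plan
$$\tfrac12\,\delta_x\otimes(w_0\delta_{y_0}+w_1\delta_{y_1})+\tfrac12\,\delta_{(x',y_1)}.$$
Any other coupling of its marginals puts some mass $u>0$ on $(x',y_0)$, and costs $u\,(t(x')-t(x))$ more. So this plan is uniquely optimal, and it is the limit of the regularized plans as $\varepsilon\to0$. In either case its projection, $x\mapsto m(x,w)$ and $x'\mapsto y_1$, is optimal. Adding (1) for $(x,x')$ and $(x',x)$ gives the claim. ∎

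**Lemma 5.** *Let a rule be admissible for some regularizer, or let it be source-free and yield optimal maps at one value of $\varepsilon$. Then, on $B\times\Delta$,*
$$p_x(m(x,w))=\sum_{i=0}^k\theta_i(t(x),w)\,p_x(y_i),$$
*for continuous functions $\theta_i$ that sum to one.*

*Proof.* The map $m(\cdot,w)$ is optimal on $B$ for each $w$. This is trivial for a source-free rule. Otherwise, let $\varepsilon\to\infty$ in (6), and use continuity to reach the boundary of $\Delta$. By (2), there are functions $\Phi_w$ with
$$\nabla\Phi_w=p_x(m(x,w))-p_x(y_0).$$
It suffices to show that $\Phi_w$ does not depend on $z$. Fix $z,z'$ and put $G(t,w)=\Phi_w(t,z)-\Phi_w(t,z')$. Both $G$ and $\partial_tG$ are jointly continuous.

Fix $b$ and $t^*$, and write $w(t)=w_b((t-t^*)/\varepsilon)$. Applying (2) to (6) gives a function $\Phi$ whose gradient at $(t,z)$ is $(\nabla\Phi_w)(t,z)$ with $w=w(t)$. Integrating along a fiber of $t$ yields
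$$\Phi(t,z)-\Phi(t,z')=G(t,w(t)).$$
The derivative of the left side at $t^*$ is $\partial_tG(t^*,b)$. By continuity of $\partial_tG$, it follows that
$$G(t^*,w(t))-G(t^*,b)=o(|t-t^*|).$$
Since $w(\cdot)$ is a local diffeomorphism, $G(t^*,\cdot)$ is differentiable at $b$ with zero derivative. As $b\in\Delta^\circ$ is arbitrary, $G(t^*,\cdot)$ is constant on $\Delta$. It vanishes at the vertex $w_0=1$, so $G=0$. ∎

**Lemma 6.** *Let $c$ have the form (5), where $\varphi$ and $\psi$ may take values in any Hilbert space and $\psi$ is a homeomorphism onto a convex set. Define a source-free rule by*
$$\psi(m)=\sum_i\beta_i\psi(y_i),\qquad\beta\in\Delta,\quad\beta_i\propto w_ie^{-\alpha a_2(y_i)}.$$
*This rule is admissible for unregularized OT and for entropy. In the smooth setting it equals $m_\alpha$.*

*Proof.* Let $\theta\in\Delta$ be given by $\theta_i\propto w_ie^{-\alpha c(x,y_i)}$. We claim that
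$$E_\alpha(f_{x,x'}(m))=\sum_i\theta_i\,E_\alpha(f_{x,x'}(y_i)).\tag{8}$$
For $\alpha=0$, this holds because $f_{x,x'}$ is affine in $\psi$. For $\alpha\ne0$, put $\ell_x(y)=1+\alpha\langle\varphi(x),\psi(y)\rangle$, which is affine in $\psi$. Then $e^{\alpha f_{x,x'}}$ is a constant multiple of $\ell_{x'}/\ell_x$, and $\theta_i=\beta_i\ell_x(y_i)/\ell_x(m)$. This gives (8).

By (8), $f_{x,x'}(m)\le\max_if_{x,x'}(y_i)$. An optimal plan has a potential $F$ with $f_{x,x'}(y)\le F(x')-F(x)$ for $(x,y)$ in its support, so its projection is optimal. For an entropic plan, (8) and the monotonicity of power means give (7), since $q>\alpha$. In the smooth setting, differentiating (8) in $x'$ at $x$ gives (4). ∎

**Proof of Theorem 2.** We prove the parts in the order (iv), (i), (ii), (iii).

*Part (iv).* Under the MTW condition, quasi-convexity gives $f_{x,x'}(m_0(x,w))\le\max_if_{x,x'}(y_i)$. As in Lemma 6, $m_0$ is then admissible for unregularized OT.

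Conversely, let a rule be admissible in either sense, and take two atoms. Apply Lemma 4 to both orderings of the atoms. Since $\nabla t\ne0$, continuity gives
$$f_{x,x'}(m(x,w))\le\max\{f_{x,x'}(y_0),f_{x,x'}(y_1)\}\qquad\text{for all }x'.$$
Expanding to first order at $x'=x$ shows that
$$p_x(m(x,w))\in[p_x(y_0),p_x(y_1)].\tag{9}$$
By continuity, we can choose $w$ so that this point is the midpoint of the segment. The function
$$x'\mapsto\tfrac12f_{x,x'}(y_0)+\tfrac12f_{x,x'}(y_1)-f_{x,x'}(m(x,w))$$
vanishes at $x$ together with its gradient. It is nonnegative on the hypersurface $\{t=t(x)\}$, where $f_{x,x'}(y_0)=f_{x,x'}(y_1)$. Its Hessian is therefore nonnegative on every $\xi$ orthogonal to $p_x(y_1)-p_x(y_0)$. This says that $\xi^\top A(x,\cdot)\xi$ is midpoint convex along lines orthogonal to $\xi$, which is the MTW condition.

*Part (i).* Lemma 6 shows that (d) implies (a) and (b).

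Assume (c), and fix $x_0,y_0$. Put $\psi=p_{x_0}-p_{x_0}(y_0)$. By Lemma 1, $E_\alpha(f_{x_0,x}(y)-f_{x_0,x}(y_0))$ is an affine function of $\psi(y)$ that vanishes at $0$. It thus equals $\langle\varphi(x),\psi(y)\rangle$ for a smooth $\varphi$, which is (d).

It remains to deduce (c) from (a), or from the single-$\varepsilon$ hypothesis, which covers (b). By (9) or Lemma 5, for any two atoms and *every* $x$, the curve $w\mapsto p_x(m(w))$ lies on the line through $p_x(y_0)$ and $p_x(y_1)$. By continuity it covers the segment between them. Hence $p_{x'}\circ p_x^{-1}$ maps segments into lines, for all $x,x'$. The rest of the argument parallels the theorems of Beltrami and Schur in Riemannian geometry.

Let $p_x(y_\tau)=p+\tau\eta$. Then
$$\partial_\tau p_{x'}(y_\tau)\wedge\partial_\tau^2p_{x'}(y_\tau)=0\qquad\text{for all }x'.$$
Differentiate in $x'$ at $x$, in the direction $\xi$. Since $\partial_\tau^2p_x(y_\tau)=0$, we obtain $\eta\wedge(\partial_\eta^2A)\xi=0$. The matrix $\partial_\eta^2A$ is symmetric, so
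$$\partial_\eta^2A=-2\alpha(x,p,\eta)\,\eta\eta^\top$$
for some scalar $\alpha(x,p,\eta)$.

The diagonal entries $Q_i(\eta)$ of this matrix are quadratic forms satisfying $Q_i\eta_j^2=Q_j\eta_i^2$. Since $n\ge2$, each $Q_i$ is the same constant multiple of $\eta_i^2$. So $\alpha$ does not depend on $\eta$, and $\mathfrak S=-2\alpha(x,y)g^2$ for a smooth function $\alpha$.

For $j\ne i$ we now have $\partial_{p_i}^2A_{ii}=-2\alpha$ and $\partial_{p_j}\partial_{p_i}A_{ii}=0$. Therefore $\partial_{p_j}\alpha=0$ for every $j$, so $\alpha$ does not depend on $y$. By the symmetry of $\mathfrak S$ and $g$, it does not depend on $x$ either. This is (c).

*Part (ii).* The first claim follows from Theorem 1. For the converse, take two atoms as in Lemma 3 and $w=(\frac12,\frac12)$. By Lemma 5 and its proof, $m(\cdot,w)$ is optimal and has the form required in Lemma 3. The function
$$D(x,y_0,y_1)=p_x(m(x,w))-\tfrac12\big(p_x(y_0)+p_x(y_1)\big)=\big(\theta-\tfrac12\big)\nabla t$$
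is smooth, symmetric in $(y_0,y_1)$, and zero when $y_0=y_1$. Hence $D$ and $\nabla_xD$ are $O(\delta^2)$, uniformly for $(\bar x,y_0)$ in a compact set and $|\eta|=1$.

At $\bar x$ we have $|\nabla t|=\delta$ and $\nabla^2t=O(\delta)$. So $\theta-\frac12=O(\delta)$, and the identity
$$\nabla_xD=\theta'\,\nabla t\nabla t^\top+\big(\theta-\tfrac12\big)\nabla^2t$$
gives $|\theta'|\le C$. Lemma 3 applies with $\alpha=4C$.

*Part (iii), sufficiency.* Let $\nu=\sum b_i\delta_{y_i}$ with $b\in\Delta^\circ$. Keep $b$ fixed in the penalty, and regard the optimal value as a function of the second marginal. This function is convex and finite on $\Delta$, so it has a subgradient $v$ at $b$. The conditional weights of the regularized plan then attain, for $\mu$-almost every $x$,
$$F(x)=\max_{w\in\Delta}\Big\{\sum_iw_i(v_i-c(x,y_i))-\varepsilon\sum_ib_i\,r(w_i/b_i)\Big\}.$$
Using the weights of $x$ as a competitor at $x'$ gives $F(x')-F(x)\ge\int f_{x,x'}\,d\pi_x$. If $\mathfrak S\ge0$, Lemma 1 bounds this integral below by $f_{x,x'}(m_0(x,\pi_x))$. So $m_0$ is admissible. If $\mathfrak S=0$, it is source-free by part (i) and Lemma 6.

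*Part (iii), uniqueness.* Let a rule be admissible for $r$. Take $k=2$, fix $t^*$, and put $\beta(w)=\theta(t^*,w)$, with $\theta$ from Lemma 5. We show that $\beta(w)=w$.

By (2) and (6), the form
$$\sum_{i=1}^2\theta_i\big(t^*+\varepsilon s,\,w_b(s)\big)\,ds_i$$
is exact on $(B_t-t^*)/\varepsilon$. Letting $\varepsilon\to0$ shows that $\sum_{i=1}^2\beta_i(w_b(s))\,ds_i$ is exact on $\mathbb R^2$. Pull this form back by $\sigma_b$ and add the exact form $d[r'(w_0/b_0)]$. We find that $\sum_{i=0}^2\beta_i(w)\,d[r'(w_i/b_i)]$ is exact on $\Delta^\circ$. With $\kappa(u)=u\,r''(u)$, this gives
$$\sum_{i=0}^2\kappa(w_i/b_i)\,\frac{d\beta_i\wedge dw_i}{w_i}=0\qquad\text{for every }b\in\Delta^\circ,\tag{10}$$
in the sense of distributions.

We now use the classical solution of Pexider's equation: if $\phi_0,\phi_1,\phi_2$ are continuous on $(0,1)$ and $\sum\phi_i(b_i)$ is constant on $\Delta^\circ$, then the $\phi_i$ are affine with a common slope.

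We claim that, for fixed $w$, the vectors $(\kappa(w_i/b_i))_{i=0}^2$ span $\mathbb R^3$ as $b$ varies. Otherwise there is $a\ne0$ with $\sum a_i\kappa(w_i/b_i)=0$ for all $b$. The functions $u\mapsto a_i\kappa(w_i/u)$ are then affine, with a common slope $\lambda$.

- If $\lambda=0$, then $\kappa$ is constant on an interval. By analyticity $r$ is entropic, which is excluded.
- If $\lambda\ne0$, then $a_i\kappa(u)=\lambda w_i/u+\text{const}$ for $u>1$ and each $i$. So $a$ is a nonzero multiple of $w$. Taking $b=w$ gives $\kappa(1)=0$, contradicting $r''>0$.

This proves the claim. Near any $w$, three choices of $b$ therefore turn (10) into a linear system with a smooth invertible matrix. So $d\beta_i\wedge dw_i=0$ for each $i$, and the continuous function $\beta_i$ depends on $w_i$ alone.

Since $\sum\beta_i=1$, the $\beta_i$ are affine with a common slope. The map $\beta$ is continuous on $\Delta$ and fixes its vertices, so $\beta(w)=w$. Any two distinct atoms can be completed to a triple that is affinely independent at a given $x$. The rule thus equals $m_0$ on two-point measures.

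*Part (iii), necessity.* For two atoms and $w=(\frac12,\frac12)$, the optimal map $m(\cdot,w)$ has $\theta\equiv\frac12$. Lemma 3 gives $\mathfrak S\ge0$.

If the rule is source-free, then $p_x(m(w))=w_0p_x(y_0)+w_1p_x(y_1)$ for all $x$. Differentiating in $x$ shows that $A(x,\cdot)$ is affine, so $\mathfrak S=0$. ∎

**Proof of Corollary 2.** For a Bregman divergence, $\mathfrak S=0$ and the minimizer is the arithmetic mean (Banerjee et al., 2005). This is $m_0$, which is admissible for every regularizer.

Conversely, suppose the rule is admissible. By Theorem 2(i), $c$ has the form (5). It suffices to show that we can take $\alpha=0$. Indeed, in the coordinate $\psi$, the fact that $c(x,\cdot)$ attains its minimum value $0$ at $x$ then gives the Bregman form with $a=a_2$. For non-entropic regularizers this follows from Theorem 2(iii).

Consider entropy, and suppose $\alpha\ne0$. Take $k=2$, and parametrize $\Delta^\circ$ by $s_i=\log(w_i/w_0)$. Let $\bar y(s)$ be the minimizer, which is smooth in $s$ by nondegeneracy, and put $\tau(s)=t(\bar y(s))$. The first-order condition reads
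$$p_{\bar y}(\bar y)=0=\sum_iw_i\,p_{\bar y}(y_i).$$
So $\bar y=m_\alpha(\bar y,\tilde w)$, where $\tilde w_i\propto w_ie^{\alpha c(\bar y,y_i)}$. By Lemma 6, $m_\alpha$ is source-free, and hence $\bar y=m_\alpha(x,\tilde w)$ for every $x$. The coefficients of Lemma 5 therefore satisfy
$$\log(\theta_i/\theta_0)=s_i+\alpha\big(t_i-\tau_i(s)\big).$$

By (2) and (6), the field $(\theta_1,\theta_2)$, evaluated at $s=s^*+(t-t^*)/\varepsilon$, is a gradient in $t$. Its Jacobian at $t^*$ is
$$\Sigma\,\Big[\Big(\alpha+\frac1\varepsilon\Big)I-\frac\alpha\varepsilon D\tau(s^*)\Big],\qquad\Sigma_{ij}=\theta_i\delta_{ij}-\theta_i\theta_j .$$
So $\Sigma\,D\tau(s^*)$ is symmetric. As $t^*$ varies with $s^*$ fixed, $\theta$ fills an open set, and the matrices $\Sigma$ span all symmetric $2\times2$ matrices. Thus $D\tau(s^*)$ is a multiple of the identity for every $s^*\in\mathbb R^2$.

It follows that $\tau$ is affine. It is bounded, by continuity of the rule on $\Delta$, and hence constant. But its limits at two vertices differ, since $t_1(y_0)<0<t_1(y_1)$. This is a contradiction. ∎

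### A.4 Geodesic spaces

**Proof of Theorem 3.** In a model space with base point $o$, let $\psi(x)$ be the tangent vector at $o$ that points to $x$ and has length $h_K'(d(o,x))$. This is the gnomonic or Beltrami–Klein chart, in which geodesics are straight. With $c=h_K(d)$, the law of cosines reads
$$E_K\big(c(o,x)+c(o,y)-c(x,y)\big)=\langle\psi(x),\psi(y)\rangle.\tag{11}$$
This has the form (5), so (c) implies (a) and (b) by Lemma 6.

Now assume (a) or (b), so that Lemma 4 holds. All geodesics below are minimizing and have unit speed.

*Step 1: a Pythagorean identity.* Let $\gamma:[0,L]\to M$ be a geodesic from $y_0$ to $y_1$, and let $t=c(\cdot,y_0)-c(\cdot,y_1)$. Then $t(\gamma_s)$ increases strictly from $-h(L)$ to $h(L)$. If $|t(x)|<h(L)$, define the *foot* of $x$ as the $\sigma\in(0,L)$ with $t(\gamma_\sigma)=t(x)$.

Apply Lemma 4 to $(x,\gamma_s)$ as $s\downarrow\sigma$, and to $(\gamma_s,x)$ as $s\uparrow\sigma$. This gives
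$$f_{x,\gamma_\sigma}(m(w))=f_{x,\gamma_\sigma}(y_1)=f_{x,\gamma_\sigma}(y_0)\qquad\text{for all }w.\tag{12}$$

Given $\sigma\in(0,L)$, continuity provides $w$ with $t(m(w))=t(\gamma_\sigma)$. Take $x=m(w)$ in (12). If $x\ne\gamma_\sigma$, the left side is negative, so $x$ is strictly closer than $\gamma_\sigma$ to both $y_0$ and $y_1$. This violates the triangle inequality. Hence every point of $\gamma$ has the form $m(w)$, and (12) becomes
$$c(x,\gamma_s)=c(x,\gamma_\sigma)+h(s-\sigma),\qquad0\le s\le L.\tag{13}$$

A foot exists if $x$ is equidistant from the endpoints, and also if $0<d(x,y_i)\le L$ for both $i$. The first case, applied to subsegments, shows that
$$d(x,\gamma_s)\le\max\{d(x,y_0),d(x,y_1)\}\qquad\text{for all }x\text{ and }s.\tag{14}$$
Indeed, otherwise some subsegment would have equidistant endpoints and an interior point farther from $x$, contradicting (13).

*Step 2: identifying $h$.* Take a triangle $o,y,x$ with strict triangle inequalities, in which $[o,y]$ is a longest side. Let $\gamma$ be a geodesic from $o$ to $y$, and let $z:[0,\ell]\to M$ be one from $o$ to $x$.

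By (14), each $z_\tau$ with $\tau>0$ has a foot $\sigma(\tau)$ on $\gamma$. By (13) for $x$, we have $d(x,\gamma_s)\le\ell$ for small $s>0$. So $\gamma_s$ has a foot $\tilde\sigma(s)$ on $z$. Evaluating (13) at $o$ gives $\sigma(\tau)\le\tau$ and $\tilde\sigma(s)\le s$.

Put $N(s,u)=h(s)+h(u)-h(s-u)$. This function is symmetric, and
$$N(s,u)=h'(s)\,u-\tfrac12\big(h''(s)-1\big)u^2+O(u^3).$$
Computing $h(s)+h(\tau)-c(\gamma_s,z_\tau)$ from (13) in two ways gives
$$N(s,\sigma(\tau))=N(\tilde\sigma(s),\tau)\qquad\text{for small }s,\tau>0.\tag{15}$$
Fixing one variable and using the inverse function theorem shows that $\sigma$ and $\tilde\sigma$ extend smoothly to $0$. Let $\lambda$ and $\tilde\lambda$ be their slopes there. First-order expansions of (15) in $\tau$ and in $s$ give
$$h'(\tilde\sigma(s))=\lambda h'(s),\qquad h'(\sigma(\tau))=\tilde\lambda h'(\tau).$$
Since $h'$ is odd and $h''(0)=1$, it follows that $\lambda=\tilde\lambda\in(0,1]$ and $\sigma''(0)=0$.

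Suppose $\lambda=1$. Then $\sigma(\tau)=\tau$ for small $\tau$, so $z_\tau=\gamma_\tau$ by (13). Thus $c(x,\gamma_s)=h(\ell-s)$ for small $s$. By (13) and analyticity, this persists up to $s=\ell$. Then $x$ lies on $\gamma$, which is excluded. So $\lambda<1$.

The second-order terms in $\tau$ of (15) give
$$h''(\tilde\sigma(s))-1=\lambda^2\big(h''(s)-1\big).$$
Near $0$, write $h''-1=\Psi(h')$, where $\Psi$ is smooth and even with $\Psi(0)=0$. Then $\Psi(\lambda p)=\lambda^2\Psi(p)$. Iterating,
$$\Psi(p)=\lim_{j\to\infty}\lambda^{-2j}\Psi(\lambda^jp)=Kp^2,\qquad K=\tfrac12\Psi''(0).$$
So $h''=1+Kh'^2$ near $0$, and analyticity gives $h=h_K$ on $(-R,R)$. In particular, $R\le\pi/(2\sqrt K)$ if $K>0$.

*Step 3: all triangles are model triangles.* Let $x\in M$, and let $\gamma$ be a geodesic of length $L$ from $y_0$ to $y_1$. We claim that $d(x,\gamma_s)$ equals the corresponding distance in the triangle with the same side lengths in the model plane of curvature $K$.

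If $\gamma$ is a longest side, this follows from (13). That identity also holds in the model plane, and its constants are determined by the side lengths.

Otherwise, say $[y_1,x]$ is a longest side, and let $z$ be a geodesic from $y_1$ to $x$. By the first case, $d(z_\tau,y_0)$ has its model value. By (13), it is at most $L$ for small $\tau>0$. For such $\tau$, the geodesic $\gamma$ is a longest side of the triangle $z_\tau,y_0,y_1$. So $d(z_\tau,\gamma_s)$ has its model value for all $s$.

Now fix $s\in(0,L)$. By (14), $\gamma_s$ has a foot on $z$, so $\tau\mapsto c(z_\tau,\gamma_s)$ is analytic along all of $z$. It agrees with its model counterpart for small $\tau$, and therefore also at $x$. This proves the claim.

*Step 4: the embedding.* We conclude with a standard positive-kernel argument. Fix $o\in M$, and let $\mathcal K(x,y)$ be the left side of (11).

If $K\ne0$, Step 3 shows that $s\mapsto e^{-Kc(x,\gamma_s)}$ solves $u''=-Ku$. It is thus a combination of its endpoint values, with nonnegative coefficients independent of $x$. If $K=0$, the function $s\mapsto c(o,\gamma_s)-c(x,\gamma_s)$ is affine. In both cases,
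$$\mathcal K(\gamma_s,\cdot)=(1-\omega_s)\,\mathcal K(y_0,\cdot)+\omega_s\,\mathcal K(y_1,\cdot),$$
where $\omega_s$ runs continuously from $0$ to $1$. So the functions $\mathcal K(x,\cdot)$, $x\in M$, form a convex set. This set contains $\mathcal K(o,\cdot)=0$.

Every finite combination $\sum a_i\mathcal K(x_i,\cdot)$ therefore equals $\lambda\,(\mathcal K(u,\cdot)-\mathcal K(v,\cdot))$ for some $u,v\in M$ and $\lambda\ge0$. Consequently,
$$\sum_{i,j}a_ia_j\mathcal K(x_i,x_j)=\lambda^2\big(\mathcal K(u,u)+\mathcal K(v,v)-2\mathcal K(u,v)\big)\ge0 .$$
The inequality follows from (11), because the three points $o,u,v$ embed isometrically in the model plane.

Hence $\mathcal K(x,y)=\langle\psi(x),\psi(y)\rangle$ for a map $\psi$ from $M$ onto a convex subset of a Hilbert space, with $|\psi(x)|=h_K'(d(o,x))$. By (11), composing $\psi$ with the inverse of the model chart is an isometry of $M$ onto a convex subset of a model space. This is (c). ∎
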